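# On the Limits of Validating Surrogate Markers in Real World Data Settings

Claude

*Autonomous unpublished manuscript*

**Summary.** The proportion of treatment effect (PTE) explained by an optimally transformed surrogate can be estimated from real world data by kernel smoothing. In this paper, we ask how far this PTE can move when an arbitrary further marker is added, and what can be learned about it when no bound on smoothness is available. We show that for a continuous surrogate the two questions have the same answer. The values reachable by adding a marker form an interval, whose endpoints we obtain from a quadratic program. Every uniformly valid confidence interval must cover each point of this interval, at every sample size and even when the propensity score is known. We construct an inverse probability weighted interval that is valid in finite samples and converges to exactly this limit, in any dimension. The limit always contains one, so a surrogate can be validated without smoothness but never refuted. For the PTE based on the residual treatment effect, we show that neither is possible.

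**Key words:** Distribution-free inference; Optimal transformation; Proportion of treatment effect explained; Real world data; Surrogate marker.

## 1. Introduction

A surrogate marker is usually accepted when a lower confidence limit for the proportion of treatment effect (PTE) that it explains is sufficiently high. Real world data (RWD) have greatly enlarged the supply of candidates, many of which are composite scores or vectors of laboratory values. An analyst must then decide which measurements to include, and must justify a confidence limit while knowing little about how the outcome varies with them.

Following the criteria of Prentice (1989), Freedman et al. (1992) defined the PTE through two regression models. Wang & Taylor (2002) and Parast et al. (2016) replaced these models by the residual treatment effect that remains when the surrogate is given the same distribution in both groups. Wang et al. (2020) instead defined the PTE through an optimal transformation $g_{\rm opt}$ of the surrogate. Han et al. (2021) extended this measure to RWD, with inverse probability weighted (IPW) and doubly robust kernel estimators, and proved asymptotic normality of the former at a fixed smooth distribution. Later work has combined several markers (Wang et al., 2023) and has guarded against the unknown dependence between potential outcomes (Liu et al., 2026). To our knowledge, it is not known how much the PTE based on $g_{\rm opt}$ can change when a marker is added, or whether any conclusion about it survives without a bound on smoothness.

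General theory suggests a negative answer to the second question. Conditional independence given a continuous variable cannot be tested (Shah & Peters, 2020), and distribution-free intervals for a regression function cannot shrink unless ties are observed (Barber, 2020; Lee & Barber, 2021). Some functionals nevertheless admit one-sided inference (Donoho, 1988). These results do not say which values of the PTE can be excluded.

In this paper, we answer both questions exactly. We derive the range of the PTE over all added markers, together with a sharp closed-form bound. We then prove that this range is the smallest possible limit of uniformly valid confidence intervals for the PTE of the original marker, and we attain it. Finally, we show that the corresponding limit for the PTE of Parast et al. (2016) always contains $[0,1]$.

Our proofs use several existing ideas. The optimization over markers is, at each surrogate value, the disclosure problem of Rayo & Segal (2010), for which Kramkov & Xu (2019) and Dworczak & Kolotilin (2019) developed a duality theory. Our dual constraint is a form of Lemma 3.1 of Kramkov & Xu (2019). The lower bounds adapt the random partition arguments of the distribution-free literature. Evaluating an estimated dual solution on separate data follows Ji et al. (2023).

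## 2. Methods

### 2.1 Setting and notations

Let $Y\in[0,1]$ be the primary outcome, $S\in\mathbb R^d$ the surrogate, $A\in\{0,1\}$ the treatment and $\mathbf X$ the baseline covariates. We write $(S^{(a)},Y^{(a)})$ for the potential outcomes and $\pi_a(\mathbf x)=P(A=a\mid \mathbf X=\mathbf x)$ for the propensity score (PS). We assume that, for a known $\underline\pi>0$,

$$
\pi_a(\mathbf x)\ge\underline\pi,\qquad (S^{(0)},Y^{(0)},S^{(1)},Y^{(1)})\perp A\mid \mathbf X. \tag{1}
$$

The data are $n$ independent copies of $(Y,S,A,\mathbf X)\sim P$. Under (1), $P$ identifies the law $P_a$ of $(S^{(a)},Y^{(a)})$. Let $F_a$ be the law of $S^{(a)}$ and put

$$
F=F_0+F_1,\qquad \mathcal P_a=dF_a/dF,\qquad m_a(s)=E(Y^{(a)}\mid S^{(a)}=s),\qquad \mu_a=E(Y^{(a)}).
$$

We assume throughout that $\Delta=\mu_1-\mu_0>0$.

### 2.2 Target parameter and added markers

Define

$$
H=\int\mathcal P_0\mathcal P_1\,dF\in[0,1/2],\qquad N=\int(m_1-m_0)\mathcal P_0\mathcal P_1\,dF,\qquad R=\frac{N}{1-H}.
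$$

The optimal transformation of Wang et al. (2020) and Han et al. (2021) is $g_{\rm opt}=m+\lambda\mathcal P_0$, where $m=m_0\mathcal P_0+m_1\mathcal P_1$ and, in our notation, $\lambda=-R$. The residuals $\varepsilon_a=Y^{(a)}-g_{\rm opt}(S^{(a)})$ have means

$$
E\varepsilon_0=-N+R(1-H)=0,\qquad E\varepsilon_1=N+RH=R.
$$

Hence

$$
\mathrm{PTE}(S)=\frac{E\{g_{\rm opt}(S^{(1)})-g_{\rm opt}(S^{(0)})\}}{\Delta}=1-\frac R\Delta. \tag{2}
$$

We write $\mathcal L=\operatorname{var}(\varepsilon_0)+\operatorname{var}(\varepsilon_1)+R^2$ for the loss of $g_{\rm opt}$ under the working assumption that the two potential outcome pairs are independent.

An *added marker* is any pair of random vectors $(Z^{(0)},Z^{(1)})$ that can be appended to the potential outcomes while preserving (1). We write $\mathrm{PTE}(S,Z)$, $R(S,Z)$ and so on for the quantities above when $S$ is replaced by $(S,Z)$. They depend on $Z$ only through the conditional laws of $Z^{(a)}$ given $(S^{(a)},Y^{(a)})$, and these laws may be arbitrary.

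## 3. Two Limits on the PTE

### 3.1 The range under added markers

For $r\in[0,1]$, let $\mathcal C_r$ be the set of pairs $\phi=(\phi_0,\phi_1)$ of Borel functions with values in $[0,\sqrt2]$ such that

$$
\phi_0(s,y_0)+\phi_1(s,y_1)\ge\sqrt{(y_1-y_0+r)_+}\qquad\text{for all } s,y_0,y_1. \tag{3}
$$

We call such a pair a *certificate*, and define

$$
t(\phi)=\sum_{a=0}^1E\{\phi_a(S^{(a)},Y^{(a)})^2\},\qquad T(r)=\inf_{\phi\in\mathcal C_r}t(\phi).
$$

**Theorem 1.** *The equation $T(r)=r$ has a unique root $R_+$ in $[0,1]$. Let $R_-$ be the root obtained when $Y$ is replaced by $1-Y$, and let*

$$
\mathcal I=\left[\,1-R_+/\Delta,\ \ 1+R_-/\Delta\,\right].
$$

*(a) $\mathrm{PTE}(S,Z)\in\mathcal I$ for every added marker. Every interior point of $\mathcal I$ is attained by a marker with finitely many values.*

*(b) $\mathcal I$ contains $1$. It equals $\{1\}$ if and only if there is a function $b$ such that, in both groups, $Y^{(a)}=b(S^{(a)})$ almost surely on the event $\{\mathcal P_0\mathcal P_1(S^{(a)})>0\}$.*

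*(c) With $\kappa=H/(1-H)$, every added marker satisfies $|2R(S,Z)-R|\le\sqrt{\kappa\mathcal L}$. Consequently $\mathcal I$ lies between the two numbers*

$$
\frac{1+\mathrm{PTE}(S)}2\pm\frac{\sqrt{\kappa\mathcal L}}{2\Delta}. \tag{4}
$$

*For any laws of the markers $(S^{(a)},Z^{(a)})$, there is an outcome for which the inequality is an equality.*

The proof is given in Appendix 1. By (a), $\mathcal I$ can only shrink as markers are added. Its lower endpoint is therefore the largest index that is bounded by the PTE and never decreases when more is measured. The PTE itself is not monotone, as Section 5 illustrates.

### 3.2 The limit of honest inference

We now return to the PTE of $S$ alone. We call a closed interval $C_n$ *honest* if it covers the PTE with probability at least $1-\alpha$ under every law that has $\Delta>0$ and the same distribution of $(\mathbf X,A)$ as $P$. This allows the PS to be known, which strengthens the lower bounds. We assume:

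**(C1)** Under $P$, the conditional law of $S$ given $(\mathbf X,A)$ has no atoms.

**Theorem 2.** *Under (C1), every honest interval satisfies*

$$
P^n(\theta\in C_n)\ge1-\alpha\qquad\text{for all }\theta\in\mathcal I\text{ and all }n.
$$

*If $S$ has a Lebesgue density given $(\mathbf X,A,Y)$, this remains true when coverage is required only at laws for which $m_a$ and the density of $F_a$ are infinitely differentiable.*

In particular, an honest interval excludes $\mathrm{PTE}=1$ with probability at most $\alpha$, however poor the surrogate. This does not contradict the asymptotic normality in Han et al. (2021), which concerns one law at a time. It shows that the coverage of a shrinking interval cannot be uniform unless the smoothness is quantified.

The same interval arises when the added variable is unaffected by treatment, as with an unmeasured common cause of $S$ and $Y$.

**Proposition 1.** *Under (C1), every point of $\mathcal I$ is a limit of values $\mathrm{PTE}(S,Z)$ taken in potential outcome models that reproduce $P$ and in which $Z^{(0)}=Z^{(1)}$ is independent of $(\mathbf X,A)$.*

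For comparison, the measure of Parast et al. (2016) is

$$
\mathrm{PTE}_{\sf P}=1-\Delta^{-1}\int(m_1-m_0)\,dF_0=\Delta^{-1}\Big(\mu_1-\int m_1\,dF_0\Big).
$$

For this measure we require coverage only at laws for which $F_0$ and $F_1$ are mutually absolutely continuous.

**Theorem 3.** *Under (C1), an honest interval for $\mathrm{PTE}_{\sf P}$ covers each point of $[(\mu_1-1)/\Delta,\ \mu_1/\Delta]$ with probability at least $1-\alpha$.*

This interval contains $[0,1]$, and it follows from $0\le m_1\le1$ without measuring $S$ at all. Theorems 2 and 3 and Proposition 1 are proved in Appendix 2.

## 4. An IPW Interval Attaining the Limit

We take $n$ even and split the sample in half. From the first half we obtain PS estimates $\hat\pi_a\ge\underline\pi$ and a radius $d_n\ge0$. With $e_n=\sum_a\sup_{\mathbf x}|\pi_a(\mathbf x)/\hat\pi_a(\mathbf x)-1|$, we assume:

**(C2)** $P^n(e_n\le d_n)\ge1-\alpha/4$.

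If the PS is known, then $d_n=e_n=0$. In a regular parametric PS model with bounded covariates, $d_n$ can be derived from a confidence set for the parameter, and both quantities are of order $n^{-1/2}$. Condition (C2) places no restriction on $S$ or $Y$.

Let $\mathcal G$ be the grid on $[0,1]$ with spacing $h=1/\lceil\sqrt n\rceil$. For each $r\in\mathcal G$, we use the first half to choose any certificate $\hat\phi_r\in\mathcal C_r$. With $\hat\omega_{ai}=I(A_i=a)/\hat\pi_a(\mathbf X_i)$, we compute on the second half

$$
\hat t_r=\frac2n\sum_i\sum_a\hat\omega_{ai}\,\hat\phi_{r,a}(S_i,Y_i)^2,\qquad \hat\Delta=\frac2n\sum_i(\hat\omega_{1i}-\hat\omega_{0i})Y_i .
$$

Let $\epsilon_n=2d_n+2\underline\pi^{-1}\{\log(4/\alpha)/n\}^{1/2}$ and

$$
\hat R_+=h+\max\{r\in\mathcal G:\ \hat t_r+\epsilon_n\ge r\},
$$

and obtain $\hat R_-$ in the same way from $1-Y$. The proposed interval is

$$
\hat C_n=\left[1-\frac{\hat R_+}{\hat\Delta-\epsilon_n},\ \ 1+\frac{\hat R_-}{\hat\Delta-\epsilon_n}\right]
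$$

if $\hat\Delta>\epsilon_n$, and the real line otherwise.

We consider two choices of certificate. Fix nested finite partitions $\mathcal B_1,\mathcal B_2,\ldots$ of $\mathbb R^d$ that generate the Borel sets. Let $[y]_{0,l}$ and $[y]_{1,l}$ denote $y$ rounded down and up, respectively, to a multiple of $2^{-l}$. A *$(j,l)$-step certificate* is one in which $\phi_a(s,y)$ depends only on $[y]_{a,l}$ and on the cell of $\mathcal B_j$ containing $s$. For such a pair, (3) need only be checked on the grid of outcome values.

1. The *histogram choice* minimizes the first-half IPW estimate of $t(\phi)$ over $(j,j)$-step certificates, where $j\to\infty$ and $2^j|\mathcal B_j|=o(n)$. This is a finite quadratic program in each cell.
2. The *plug-in choice* minimizes $\sum_a\int\phi_a^2\,d\hat P_a$ over $\mathcal C_r$, where $\hat P_a$ is any first-half estimate of $P_a$, such as a kernel estimate.

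**Theorem 4.** *(a) Under (C2), for any choice of certificates and every $n$,*

$$
P^n(\mathcal I\subset\hat C_n)\ge1-\alpha.
$$

*(b) Suppose that $d_n+e_n\to0$ in probability. With the histogram choice, the endpoints of $\hat C_n$ converge in probability to those of $\mathcal I$, at every $P$.*

*(c) Under the same condition, with the plug-in choice, the endpoints of $\hat C_n$ differ from those of $\mathcal I$ by*

$$
O_p\Big\{n^{-1/2}+d_n+e_n+\sum_a\int\big(\sqrt{dP_a}-\sqrt{d\hat P_a}\big)^2\Big\}.
$$

The proof is given in Appendix 3. Part (a) gives simultaneous coverage of the PTE of $S$ and of every marker that extends it. By (c), with a known or parametric PS, a Hellinger error of order $n^{-1/4}$ is enough to reach the limit at the root-$n$ rate. A poor estimate $\hat P_a$ can lengthen the interval but does not affect its validity.

Theorems 2 and 4 together identify $\mathcal I$ as the exact limit of honest inference. Under (C1), the claim $\mathrm{PTE}(S)>\theta_0$ can be established with probability tending to one if and only if $\theta_0<1-R_+/\Delta$.

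## 5. Numerical Examples

For a binary outcome, write $q_{ay}(s)$ for the density of $(S^{(a)},Y^{(a)})$ at $(s,y)$ with respect to $F$. The minimization separates over $s$. Setting $x=\phi_0(s,0)$ and $x'=\phi_1(s,1)$ gives

$$
T(r)=\int\min_{x+x'\ge\sqrt{1+r}}\Big\{q_{00}x^2+q_{10}(\sqrt r-x)_+^2+q_{11}x'^2+q_{01}(\sqrt r-x')_+^2\Big\}\,dF. \tag{5}
$$

Let $V=I(S>0)$, with $P(V^{(1)}=1)=p$ and $P(V^{(0)}=1)=1-p$. Given $V$, let $S$ have the same continuous law in both groups. Given $S$, let $Y=V$ with probability $1-\eta$ and $Y=1-V$ otherwise. Then $Y^{(a)}$ has the same conditional law given $S^{(a)}$ in both groups, so $\mathrm{PTE}(S)=\mathrm{PTE}_{\sf P}=1$. Table 1 reports population values computed from (4), (5) and Theorem 3.

**Table 1.** Limits for a surrogate with PTE equal to one.

| $p$ | $\eta$ | $\Delta$ | Exact interval $\mathcal I$ | Bound (4) | Limit for $\mathrm{PTE}_{\sf P}$ |
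|---|---|---|---|---|---|
| 0.8 | 0.1 | 0.48 | [0.89, 1.26] | [0.70, 1.30] | [−0.54, 1.54] |
| 0.7 | 0.1 | 0.32 | [0.73, 1.43] | [0.44, 1.56] | [−1.06, 2.06] |
| 0.6 | 0.2 | 0.12 | [−0.65, 2.91] | [−1.26, 3.26] | [−3.67, 4.67] |

In the first setting, a large study can establish a lower limit near 0.89 with no smoothness assumption, while no positive lower limit can be established for $\mathrm{PTE}_{\sf P}$. In the third setting the surrogate is also perfect, yet one added marker can make the PTE negative. The treatment effect on the optimal transformation of the enlarged surrogate then has the wrong sign.

## 6. Discussion

We have shown that the sensitivity of the PTE to added markers and the limit of honest inference are described by one interval. The reason is that the fine structure of a continuous surrogate can carry a second marker that no sample of a given size will detect. The PTE based on $g_{\rm opt}$ weights the difference $m_1-m_0$ by $\mathcal P_0\mathcal P_1$, which limits the effect of such a marker. The measure $\mathrm{PTE}_{\sf P}$ has no such protection. Bound (4) uses only $\Delta$, the PTE, the overlap $H$ and the loss $\mathcal L$, so it could be reported alongside existing estimates.

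Our results have some limitations. First, Theorem 2 does not apply to a surrogate with a few levels, such as the partial Mayo score studied by Han et al. (2021). Theorem 1 does apply, and bounds the PTE that the three components of that score would have if entered separately. Second, we impose no shape restrictions and no bound on the density ratio of $F_0$ to $F_1$. Under conditions that confine the PTE to $[0,1]$, one may intersect $\hat C_n$ with $[0,1]$, but we have not shown that the result is optimal. Third, the guarantee in Theorem 4 rests on the PS model and is not doubly robust. It also uses Hoeffding's inequality, which will be conservative in small studies.

## Appendix 1

### Range of the PTE under added markers

The formulas for $N$ and $H$ apply to any pair $\nu=(\nu_0,\nu_1)$ of finite measures for a marker $w$ and an outcome $y\in[0,1]$. Both are homogeneous of degree one and additive over disjoint sets of marker values. Let $\|\nu-\nu'\|$ be the total mass of $|\nu_0-\nu_0'|+|\nu_1-\nu_1'|$.

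**Lemma 1.** $|H(\nu)-H(\nu')|\le\|\nu-\nu'\|$ *and* $|N(\nu)-N(\nu')|\le2\|\nu-\nu'\|$.

*Proof.* For a function $\xi(a,y)$, let

$$
\mathcal V(\xi)=\inf_b\sum_a\int\{\xi(a,y)-b(w)\}^2\,d\nu_a .
$$

This is the integrated conditional variance of $\xi$ given $w$. Hence $H=\mathcal V(a)$ and $4N=\mathcal V(a+y)-\mathcal V(a-y)$. We may restrict $b$ to the smallest interval containing the range of $\xi$. The integrand is then at most $1$ for $\xi=a$ and at most $4$ for $\xi=a\pm y$, and both bounds follow. ∎

Let $U(r)$ be the supremum of $N(S,Z)+rH(S,Z)$ over markers with finitely many values. Let $T_{j,l}(r)$ be the infimum of $t$ over $(j,l)$-step certificates.

**Lemma 2.** *Every added marker satisfies $N(S,Z)+rH(S,Z)\le T(r)$. Moreover $U=T$, and $T_{j,j}\to T$ uniformly on $[0,1]$.*

*Proof.* For $p\in[0,1]$ and $\phi\in\mathcal C_r$, condition (3) and the inequality $\{(1-p)\phi_0-p\phi_1\}^2\ge0$ give

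$$
p(1-p)(y_1-y_0+r)_+\le(1-p)\,\phi_0(s,y_0)^2+p\,\phi_1(s,y_1)^2. \tag{6}
$$

Let $W=(S,Z)$ and take $p=\mathcal P_1(w)$. Integrate $y_0$ and $y_1$ independently against their conditional laws given $w$. Then integrate $w$ against the sum of its two laws. This proves the first claim, and hence $U\le T$.

For the converse, we first consider one surrogate value, a finite outcome grid and masses $q_a(y)\ge0$. Write $\sigma_{uv}=\sqrt{(v-u+r)_+}$ and consider the problem

$$
\text{minimize }\sum_{a,y}q_a(y)x_a(y)^2\quad\text{subject to}\quad x_0(u)+x_1(v)\ge\sigma_{uv}\ \text{ for all }u,v.
$$

Truncating $x$ to $[0,\sqrt2]$ preserves feasibility and does not increase the objective, so there is a minimizer in that range. The constraints are linear, so there are multipliers $\gamma_{uv}\ge0$ with

$$
q_0(u)x_0(u)=\sum_v\gamma_{uv},\qquad q_1(v)x_1(v)=\sum_u\gamma_{uv},
$$

and with $x_0(u)+x_1(v)=\sigma_{uv}$ whenever $\gamma_{uv}>0$.

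We use the multipliers to define a marker. A control with outcome $u$ receives the label $(u,v)$ with probability $\gamma_{uv}/\{q_0(u)x_0(u)\}$. A treated patient with outcome $v$ receives it with probability $\gamma_{uv}/\{q_1(v)x_1(v)\}$. When a denominator vanishes, the patient receives a label used only in that group, which contributes nothing to $N$ or $H$.

A label with $\gamma_{uv}>0$ has masses $\gamma_{uv}/x_0(u)$ and $\gamma_{uv}/x_1(v)$ in the two groups. It therefore contributes $\gamma_{uv}/\sigma_{uv}$ to $H$ and $\gamma_{uv}\sigma_{uv}$ to $N+rH$. Summing over labels,

$$
N+rH=\sum_{u,v}\gamma_{uv}\{x_0(u)+x_1(v)\}=\sum_{a,y}q_a(y)x_a(y)^2. \tag{7}
$$

Now let $P^l$ be the pair of laws of $(S^{(a)},[Y^{(a)}]_{a,l})$. Let $P^{j,l}$ be obtained by averaging their densities, with respect to $F$, over the cells of $\mathcal B_j$. By martingale convergence, $\eta_{jl}=\|P^l-P^{j,l}\|\to0$ as $j\to\infty$ for fixed $l$.

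Solve the finite problem in each cell. Since $[y_1]_{1,l}-[y_0]_{0,l}\ge y_1-y_0$, the solutions form a $(j,l)$-step certificate $\phi$. The value $t(\phi)$ is the same under $P^{j,l}$ as under $(P_0,P_1)$. By (7), it equals $N+rH$ under $P^{j,l}$ for a marker with finitely many values.

Applying the same labelling rule under $P^l$ changes $N+rH$ by at most $3\eta_{jl}$, by Lemma 1. Undoing the rounding leaves $H$ unchanged and changes $N$ by at most $2\cdot2^{-l}H\le2^{-l}$. Thus, for $j\ge l$ and all $r$,

$$
U(r)\le T(r)\le T_{j,j}(r)\le T_{j,l}(r)\le U(r)+3\eta_{jl}+2^{-l}.
$$

Letting $j\to\infty$ and then $l\to\infty$ completes the proof. ∎

**Proof of Theorem 1(a).** By Lemma 2, $T$ is a supremum of affine functions with slopes in $[0,1/2]$. Hence $T(r)-r$ is continuous and decreases with slope at most $-1/2$. Also $T(0)\ge0$, and $T(1)\le1$ because $N\le H\le1/2$. The root $R_+$ therefore exists and is unique. Since $N+rH-r=(1-H)(R-r)$,

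$$
0=T(R_+)-R_+=\sup_Z\,\{1-H(S,Z)\}\{R(S,Z)-R_+\}.
$$

This holds whether $Z$ ranges over all markers or over those with finitely many values. As $1-H\in[1/2,1]$, we obtain $\sup_ZR(S,Z)=R_+$ in both cases. Replacing $Y$ by $1-Y$ changes the sign of $R$, so $\inf_ZR(S,Z)=-R_-$.

Given two markers, choose between them with an independent coin and record the result of the toss. Both $N$ and $H$ are affine in the probability of heads, so all intermediate values of $R$ occur. Part (a) now follows from (2).

**Proof of Theorem 1(b).** The interval contains $1$ because $R_\pm\ge0$. If $R_+=R_-=0$, then $T(0)=0$ for both $Y$ and $1-Y$. Integrating (6) with $W=S$ for each of these gives

$$
\int\mathcal P_0\mathcal P_1(s)\,E_s|Y^{(1)}-Y^{(0)}|\,dF(s)=0,
$$

where $E_s$ draws the two outcomes independently from their conditional laws given $s$. Independent variables that agree almost surely equal a common constant, which defines $b(s)$.

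Conversely, suppose that $b$ exists. For any $W=(S,Z)$, $\mathcal P_0\mathcal P_1(w)>0$ implies $\mathcal P_0\mathcal P_1(s)>0$ almost everywhere. On this set $m_1(w)=m_0(w)=b(s)$, so $N(S,Z)=0$.

**Proof of Theorem 1(c).** The argument uses a reflection, as in the usual proof of Buzano's inequality. Only the two marginal laws matter, so we take $(W^{(0)},Y^{(0)})$ and $(W^{(1)},Y^{(1)})$ to be independent. In $L^2$, let $J_W$ be the projection onto the orthogonal complement of the contrasts $b(W^{(1)})-b(W^{(0)})$, and define $J_S$ likewise. Put $\delta=Y^{(1)}-Y^{(0)}$.

Since $E\varepsilon_0=0$, $E\varepsilon_1=R$ and $m-g_{\rm opt}=R\mathcal P_0$,

$$
E\big[(\varepsilon_1-\varepsilon_0)\{b(S^{(1)})-b(S^{(0)})\}\big]=\int b\,(m-g_{\rm opt})\,dF-R\int b\,\mathcal P_0\,dF=0.
$$

Thus $J_S\delta=\varepsilon_1-\varepsilon_0$, which gives $\|J_S\delta\|^2=\mathcal L$ and $\langle J_S\delta,1\rangle=R$. The case $Y^{(a)}=a$ gives $\|J_S1\|^2=\kappa$. The same identities hold for $W$.

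Because $J_WJ_S=J_SJ_W=J_W$,

$$
2R(S,Z)-R=\langle(2J_W-I)J_S\delta,\ J_S1\rangle .
$$

The operator $2J_W-I$ is an isometry, so the Cauchy–Schwarz inequality proves the bound.

For equality, the case $Y^{(a)}=a$ also gives

$$
1-J_W1=\frac{\mathcal P_1(W^{(1)})-\mathcal P_1(W^{(0)})}{1-H(S,Z)}.
$$

Take $Y^{(a)}=\tfrac12+\beta\,[a-2\mathcal P_1(W^{(a)})/\{1-H(S,Z)\}]$ with $\beta\ne0$ small. Then $\delta=\beta(2J_W-I)1$, and so $(2J_W-I)J_S\delta=\beta J_S1$. This is the equality case. Adding a small bounded function of $S^{(a)}$ to the outcome changes neither side. ∎

## Appendix 2

### Lower bounds for honest intervals

Fix a marker with values in $\{1,\ldots,K\}$, and let $k_a(z\mid s,y)$ be its conditional probabilities. Define

$$
\rho_j=\sum_a\sum_{B\in\mathcal B_j}E\{P(S\in B\mid\mathbf X,A=a)^2\}.
$$

The sum over $B$ is the probability that two conditionally independent copies of $S$ share a cell. By (C1) and dominated convergence, $\rho_j\to0$. By Jensen's inequality, $\sum_BF(B)^2\le2\rho_j$.

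**Construction.** Give the cells of $\mathcal B_j$ independent uniform labels $\zeta_B\in\{1,\ldots,K\}$, and let $\zeta(s)$ be the label of the cell containing $s$. Define

$$
L_a(s,y)=K\,k_a\{\zeta(s)\mid s,y\},\qquad c_a(\mathbf x)=E\{L_a(S,Y)\mid\mathbf X=\mathbf x,A=a\}.
$$

Then $0\le L_a\le K$ and $E_\zeta L_a=1$. The variable $c_a(\mathbf x)$ has mean one and is a sum of independent terms bounded by $K\,P(S\in B\mid\mathbf x,a)$. Hence $\eta_\zeta=\sum_aE|c_a(\mathbf X)-1|$ satisfies $E_\zeta\eta_\zeta\le K\sqrt{2\rho_j}$.

Let $Q_\zeta$ be the law whose density with respect to $P$ is

$$
\frac{L_a(s,y)}{\max\{c_a(\mathbf x),1\}}+\{1-c_a(\mathbf x)\}_+. \tag{8}
$$

This density is at most $2K$ and integrates to one given $(\mathbf x,a)$. Thus $Q_\zeta$ has the same distribution of $(\mathbf X,A)$ as $P$.

**The PTE under $Q_\zeta$.** Given $(\mathbf x,a)$, the $L^1$ distance between (8) and $L_a$ is $|c_a(\mathbf x)-1|$. The pair of counterfactual laws under $Q_\zeta$ is therefore within $\eta_\zeta$ of $\nu_\zeta=(L_0P_0,L_1P_1)$.

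Let $N_{B,z}$ be the contribution of $B\times\{z\}$ to $N(S,Z)$, so that $|N_{B,z}|\le F(B)$. By homogeneity and additivity,

$$
N(\nu_\zeta)=K\sum_BN_{B,\zeta_B}.
$$

This has mean $N(S,Z)$ and variance at most $2K^2\rho_j$. The same argument applies to $H$, $\mu_0$ and $\mu_1$. By Lemma 1, as $j\to\infty$,

$$
(N,H,\mu_0,\mu_1)(Q_\zeta)\to\big(N(S,Z),H(S,Z),\mu_0,\mu_1\big)\quad\text{in probability}. \tag{9}
$$

**Comparison of samples.** Let $\mathcal D$ be the event that $S_1,\ldots,S_n$ lie in distinct cells. Since $Q_\zeta(S\in B)\le2KF(B)$, we have $Q_\zeta^n(\mathcal D^c)\le4n^2K^2\rho_j$. In (8), the first term is at most $L_a$ and the second has total mass at most $\eta_\zeta$. For any event $\mathcal E$, it follows that

$$
Q_\zeta^n(\mathcal E)\le\int_{\mathcal E\cap\mathcal D}\prod_{i=1}^nL_{A_i}(S_i,Y_i)\,dP^n+n\eta_\zeta+4n^2K^2\rho_j .
$$

On $\mathcal D$ the factors depend on different labels, so their product has $\zeta$-mean one. Hence

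$$
E_\zeta Q_\zeta^n(\mathcal E)\le P^n(\mathcal E)+nK\sqrt{2\rho_j}+4n^2K^2\rho_j. \tag{10}
$$

**Proof of Theorem 2.** Fix $\theta\in\mathcal I$ and an open interval $O$ containing $\theta$. By Theorem 1(a), we can choose the marker so that $\mathrm{PTE}(S,Z)\in O$. Let $\mathcal E=\{C_n\cap O\ne\emptyset\}$.

By (9), with $\zeta$-probability tending to one, $Q_\zeta$ has $\Delta>0$ and a PTE in $O$. For such $\zeta$, honesty gives $Q_\zeta^n(\mathcal E)\ge1-\alpha$. Letting $j\to\infty$ in (10) yields $P^n(\mathcal E)\ge1-\alpha$. Now shrink $O$ to $\theta$ and use the fact that $C_n$ is closed.

For the second statement, $S$ also has a conditional density under $Q_\zeta$, because $Q_\zeta\ll P$. Adding independent Gaussian noise with vanishing variance to $S$ gives laws with the required smoothness. They converge to $Q_\zeta$ in total variation, and their PTEs converge by Lemma 1. Hence $Q_\zeta^n(\mathcal E)\ge1-\alpha$ still holds, and the rest of the argument is unchanged. ∎

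**Proof of Proposition 1.** Start with a marker taking $K$ values and put $\tilde Z^{(a)}=Z^{(a)}+\zeta(S^{(a)})$ modulo $K$. The pair $(S,\tilde Z)$ is a one-to-one function of $(S,Z)$, so it has the same PTE.

As a function of $\zeta$, the probability $P(\tilde Z^{(a)}=z\mid\mathbf X=\mathbf x)$ has mean $1/K$ and variance at most $\sum_BP(S\in B\mid\mathbf x,a)^2$. Some labelling therefore satisfies

$$
\sum_{a,z}E\big|P(\tilde Z^{(a)}=z\mid\mathbf X)-1/K\big|\le K\sqrt{2\rho_j}.
$$

By maximal coupling given $\mathbf X$, we can alter each $\tilde Z^{(a)}$ with vanishing probability so that it becomes exactly uniform given $\mathbf X$.

Now draw one uniform variable independently of $(\mathbf X,A)$, and use it as the altered marker in both groups. Draw each $(S^{(a)},Y^{(a)})$ from its conditional law given $\mathbf X$ and that marker, independently of $A$. This model reproduces $P$, and its PTE tends to $\mathrm{PTE}(S,Z)$ by Lemma 1. Theorem 1(a) completes the proof. ∎

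**Proof of Theorem 3.** Construct $Q_\zeta$ from the marker $Z^{(a)}=a$. By (9), $H(Q_\zeta)\to0$ in probability. Let $G_a$ be the law of $S^{(a)}$ under $Q_\zeta$, with density $g_a$ relative to $G_0+G_1$.

Fix $v\in[0,1]$ and $\epsilon\in(0,1/2)$. Modify $Q_\zeta$ as follows: with probability $\epsilon$, replace $(S,Y)$ for a patient in group $a$ by independent draws from $G_{1-a}$ and Bernoulli$(v)$. Under the modified law, the measures $F_a=(1-\epsilon)G_a+\epsilon G_{1-a}$ are mutually absolutely continuous, and

$$
|m_1-v|\le\frac{(1-\epsilon)g_1}{(1-\epsilon)g_1+\epsilon g_0}\le\frac{g_1}{\epsilon(g_0+g_1)}.
$$

Consequently,

$$
\Big|\int m_1\,dF_0-v\Big|\le\frac{H(Q_\zeta)}\epsilon+\epsilon.
$$

The modification changes each $\mu_a$ by at most $\epsilon$, and the probability of any event in the sample by at most $n\epsilon$. We now repeat the proof of Theorem 2 with $\theta=(\mu_1-v)/\Delta$, letting first $j\to\infty$ and then $\epsilon\to0$. ∎

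## Appendix 3

### Validity and convergence of $\hat C_n$

We condition on the first half of the sample. The means of $\hat t_r$ and $\hat\Delta$ are within $2e_n$ of $t(\hat\phi_r)$ and $\Delta$, respectively. Each estimator averages $n/2$ independent terms lying in an interval of length $2/\underline\pi$. By Hoeffding's inequality, a deviation of $x/\sqrt n$ from the mean in a given direction has probability at most $\exp(-\underline\pi^2x^2/4)$.

**Proof of Theorem 4(a).** Let $r^*$ be the largest grid point not exceeding $R_+$. Then $t(\hat\phi_{r^*})\ge T(r^*)\ge r^*$. When $e_n\le d_n$, it follows that $\hat t_{r^*}+\epsilon_n\ge r^*$, and hence $\hat R_+\ge R_+$, except with probability $\alpha/4$. The same bound applies to each of the events $\hat R_-\ge R_-$ and $\hat\Delta-\epsilon_n\le\Delta$. Since $R_\pm\ge0$, these three events imply $\mathcal I\subset\hat C_n$. A union bound with (C2) proves (a).

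**A general error bound.** Let

$$
\Gamma_n=\max_{r\in\mathcal G}\{t(\hat\phi_r)-T(r)\},\qquad u_n=\Gamma_n+2e_n+\epsilon_n.
$$

For $r\ge R_+$ we have $T(r)-r\le-(r-R_+)/2$. Number the grid points above $R_++2u_n+2x/\sqrt n$ in increasing order by $i=0,1,\ldots$. At the $i$th point, $\hat t_r+\epsilon_n\ge r$ requires an upward deviation of at least $x/\sqrt n+ih/2\ge(x+i/4)/\sqrt n$. The probability that this happens at any of these points is at most

$$
\sum_{i\ge0}\exp\{-\underline\pi^2(x+i/4)^2/4\},
$$

which tends to zero as $x\to\infty$.

In the other direction, consider the largest grid point $r\le R_+-4e_n-2x/\sqrt n$, if there is one. It satisfies $T(r)-r\ge2e_n+x/\sqrt n$. Hence $\hat t_r\ge r$ with probability at least $1-\exp(-\underline\pi^2x^2/4)$. Therefore

$$
\hat R_+-R_+=O_p(n^{-1/2}+d_n+e_n+\Gamma_n).
$$

The same holds for $\hat R_-$, and $\hat\Delta-\epsilon_n-\Delta=O_p(n^{-1/2}+d_n+e_n)$. As $\Delta>0$, it remains only to bound $\Gamma_n$.

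**Proof of Theorem 4(b).** Let $q$ be the vector of probabilities, under $P_0$ and $P_1$, of the $k_n=o(n)$ cells on which the step certificates are constant. Let $\hat q$ be its IPW estimate.

With the true PS, each coordinate is unbiased and has variance at most $2/(n\underline\pi)$ times its mean. The expected $\ell_1$ error is then $O(\sqrt{k_n/n})$. Using the estimated PS adds $O_p(e_n)$. Since $\phi_a^2\le2$,

$$
\Gamma_n\le\sup_r\{T_{j,j}(r)-T(r)\}+4\|\hat q-q\|_1.
$$

This tends to zero in probability by Lemma 2.

**Proof of Theorem 4(c).** Write $\|\phi\|_\nu^2=\sum_a\int\phi_a^2\,d\nu_a$, and let $P$ and $\hat P$ denote the pairs $(P_0,P_1)$ and $(\hat P_0,\hat P_1)$.

A minimizer of $\|\phi\|_\nu$ over $\mathcal C_r$ exists. Indeed, by convexity a minimizing sequence is Cauchy in $L^2$. It has a subsequence that converges almost everywhere, and the pointwise upper limit of that subsequence satisfies (3).

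Let $\phi^*$ and $\hat\phi$ be minimizers for $P$ and $\hat P$, and put

$$
D=\big(\|\hat\phi\|_P^2-\|\phi^*\|_P^2\big)+\big(\|\phi^*\|_{\hat P}^2-\|\hat\phi\|_{\hat P}^2\big).
$$

The projection inequality for convex sets bounds the two brackets below by $\|\hat\phi-\phi^*\|_P^2$ and $\|\hat\phi-\phi^*\|_{\hat P}^2$. In particular, $D\ge\|\hat\phi-\phi^*\|_{P+\hat P}^2$. By the Cauchy–Schwarz inequality,

$$
D=\sum_a\int(\hat\phi_a^2-\phi_a^{*2})\,d(P_a-\hat P_a)\le2\sqrt2\,\sqrt D\,\Big\{\sum_a\int\frac{(dP_a-d\hat P_a)^2}{dP_a+d\hat P_a}\Big\}^{1/2}.
$$

Hence, for every $r$,

$$
t(\hat\phi_r)-T(r)\le D\le16\sum_a\int\big(\sqrt{dP_a}-\sqrt{d\hat P_a}\big)^2 .
$$

Substituting this bound on $\Gamma_n$ into the general error bound proves (c). ∎
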